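\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\trans}{^{\top}}

\title{Sparse Factors of Sparse Low-Rank Matrices:\\
a Structure Theorem at Density $O(1/r)$ and an Obstruction at Width $r$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We address the question, raised by Richard, Savalle and Vayatis, of whether a
sparse matrix of low rank must be a product of two sparse factors. Over any
field, let $S$ be an $n\times n$ matrix of rank at most $r$ with at most
$Kn^2/r$ nonzero entries. We prove that, once at most $\eps n$ rows and $\eps n$
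columns are set to zero, $S$ is exactly a product $UV\trans$ whose factors have
at most $Cr$ columns and at most $C$ nonzero entries per row. The constant $C$
depends only on $K$ and $\eps$, and our bound on it is doubly exponential. If the
factors must have exactly $r$ columns, the answer is negative: there are real
matrices of rank $r$ and density at most $r^{-1/10}$ for which $U$ and $V$ always
contain at least $nr/5$ nonzero entries in total.
\end{abstract}

\section{Introduction}

We consider the factorization problem in which a matrix $S$ is known to be both
sparse and of low rank, and one looks for sparse matrices $U,V$ with few columns
such that $S=UV\trans$. The problem comes from network models. When $S$ is the
weighted adjacency matrix of a graph, each pair of corresponding columns of $U$
and $V$ describes a community, and sparsity of the factors says that each node
belongs to few communities. A small number of small communities produces a sparse
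matrix of low rank. Richard, Savalle and Vayatis \cite{RSV} asked whether the
converse holds, and how the penalty $\|U\|_1+\|V\|_1$ is related to
$\|S\|_1+\beta\|S\|_*$.

Much of the later work on estimation assumes the structure in question, either as
sparse factors \cite{ROV,WY} or as a support contained in one small submatrix
\cite{Oymak,FGJR}. Less is known about what sparsity and rank imply by
themselves. They yield sparse row and column bases \cite{GRW}, but the matrix
that links the two bases may be dense. They also force short cycles of nonzero
entries \cite{CPR} and large zero submatrices \cite{Lovett,HMST}. The closest
results concern $0/1$ matrices of bounded $\gamma_2$ norm. These are signed sums
of boundedly many block-diagonal matrices with all-one blocks, up to
permutations, as conjectured in \cite{HHH} and proved in \cite{BGHJN} after
progress in \cite{GH}. For a real $0/1$ matrix, the assumptions below bound the
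$\gamma_2$ norm outside a few rows and columns, so that result provides factors
with boundedly many nonzero entries per row. This route needs a norm and integer
entries, and it does not apply to arbitrary weights or in positive
characteristic.

Our main result uses only two assumptions on a matrix $S\in\FF^{n\times n}$ over
an arbitrary field $\FF$:
\begin{enumerate}
\item {\bf Low rank.} $\rank(S)\le r$, where $1\le r\le n$.
\item {\bf Density of order $1/r$.} $S$ has at most $Kn^2/r$ nonzero entries,
where $K\ge1$.
\end{enumerate}
Theorem~\ref{th:main} shows that, for fixed $K$ and outside an arbitrarily small
fixed fraction of the nodes, $S$ is exactly a sum of $O(r)$ rank-one communities
of size $O(n/r)$, each node lying in $O(1)$ of them. Theorem~\ref{th:dense}
treats factors with exactly $r$ columns, which is the wording of \cite{RSV}. It
gives real matrices of density at most $r^{-1/10}$ for which such factors are as
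dense as they can be, up to a constant. It differs from the lower bounds of
\cite{KV}, where the number of columns is free and the matrix need not be sparse.

\section{Formulation of a factorization problem}

We write $\|M\|_0$ for the number of nonzero entries of a matrix $M$, and
$M[X,Y]$ for its submatrix with rows $X$ and columns $Y$. For real matrices,
$\|M\|_1$ is the entrywise $\ell_1$ norm and $\|M\|_*$ is the trace norm. The
\emph{width} of a factorization $UV\trans$ is the number of columns of $U$ and
$V$. To \emph{erase} a row or a column is to replace it by zero, which never
increases the rank of a submatrix.

\begin{definition}[Community factorization]
A \emph{$(C,r)$-factorization} of an $n\times n$ matrix is a factorization
$UV\trans$ of width at most $Cr$ in which every row of $U$ and $V$ has at most
$C$ nonzero entries, and every column of $U$ and $V$ has at most $Cn/r$.
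\end{definition}

A matrix with a $(C,r)$-factorization has rank at most $Cr$ and at most
$C^3n^2/r$ nonzero entries. Assumptions 1 and 2 are therefore necessary, up to
constants, for such a factorization to exist.

The density $1/r$ is also the smallest possible when degrees are balanced.
Indeed, suppose that $S$ has no zero row and at most $d$ nonzero entries per
column. The supports of a basis of columns cover all the rows, so $d\ge n/r$.

\section{Structure theorem}

The necessary conditions are also sufficient, outside a small set of rows and
columns.

\begin{theorem}\label{th:main}
There is an absolute constant $c$ such that the following holds. Let $\FF$ be a
field, $K\ge1$, $0<\eps<1$ and $1\le r\le n$. Suppose that
$S\in\FF^{n\times n}$ satisfies
\[
\rank(S)\le r\qquad\text{and}\qquad \|S\|_0\le Kn^2/r .
\]
Then one can erase at most $\eps n$ rows and $\eps n$ columns of $S$ so that the
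resulting matrix $S'$ has a $(C,r)$-factorization over $\FF$, with
$C=\exp\exp(cK/\eps^2)$.
\end{theorem}

The identity $S'=UV\trans$ is exact, and nothing is assumed about the magnitudes
of the entries. For fixed $K$ and $\eps$ the factors have $O(n)$ nonzero entries,
against $O(nr)$ for a rank factorization and $O(n^2/r)$ for $S$ itself. Writing
each factor as a sum of at most $C$ matrices with at most one nonzero entry per
row shows that $S'$ has spiky rank at most $C^2$ in the sense of \cite{Spiky}.

Some erasure is unavoidable. Take $n=r^2$, and let the real matrix $S$ vanish
outside an $r\times r$ block with algebraically independent entries. Both
assumptions hold with $K=1$. In a factorization of any width, the $2r$ rows of
$U$ and $V$ that produce this block contain at least $r^2$ nonzero entries, so
one of them contains at least $r/2$.

For unweighted graphs the coefficients can be controlled too, which allows a
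comparison of the two penalties.

\begin{corollary}\label{cor:graph}
In Theorem~\ref{th:main}, suppose that $\FF=\RR$ and
$S\in\{0,1\}^{n\times n}$. Then, for a larger constant $C=C(K,\eps)$, the factors
can be chosen with entries in $\{0,\pm1\}$. If moreover $\eps\le1/4$ and every
row and column of $S$ has exactly $\Delta\ge1$ ones, then both quantities
\[
\inf_{UV\trans=S'}\big(\|U\|_1+\|V\|_1\big)
\qquad\text{and}\qquad
\Delta^{-1}\|S'\|_1+\|S'\|_*
\]
lie between $n$ and $2Cn$. The infimum is over factorizations of any width.
\end{corollary}

\section{Algorithm}

The construction first finds where the communities lie, and then distributes the
values of $S$ among them.

\subsection{Locating the communities}\label{sec:labels}

Let $M$ have at most $d$ nonzero entries in each row and column, and let
$0<\tau<1$. View the nonzero entries as the edges of a bipartite graph. Let
$N(a)$ be the set of columns adjacent to a row $a$, and $N(b)$ the set of rows
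adjacent to a column $b$. An edge $(a,b)$ is \emph{$\tau$-thin} if
$N(b)\times N(a)$ contains fewer than $\tau d^2$ edges.

We extract edge-disjoint subgraphs, called \emph{hubs}. Given an edge $(a,b)$,
take the edges of $N(b)\times N(a)$ that are not yet in a hub, and repeatedly
remove vertices of degree less than $\tau d/4$ from this subgraph. If a nonempty
graph remains, it becomes a new hub. Continue until no edge $(a,b)$ produces a
new hub. Let $X_l$ and $Y_l$ be the sets of rows and columns of hub $l$. The sets
of \emph{labels} of a row $a$ and of a column $b$ are
\begin{equation}\label{eq:labels}
L(a)=\{l:|N(a)\cap Y_l|\ge\tau^2d/16\},\qquad
L(b)=\{l:|N(b)\cap X_l|\ge\tau^2d/16\}.
\end{equation}

\subsection{Separating overlapping communities}

The next definition applies to any assignment of label sets to rows and columns.

\begin{definition}[Types and local ranks]
The \emph{type} of a position $(a,b)$ is $L(a)\cap L(b)$. For a set of labels
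$Q$, a \emph{$Q$-block} is a rectangle all of whose positions have type $Q$. We
denote by $\rho_Q(M)$ the largest rank of $M$ on a $Q$-block, or $0$ if there is
none. We denote by $R_Q$ the rectangle
$\{a:Q\subseteq L(a)\}\times\{b:Q\subseteq L(b)\}$, and by $M|_{R_Q}$ the matrix
equal to $M$ on $R_Q$ and to zero elsewhere.
\end{definition}

Algorithm~\ref{alg} uses the parameters
\begin{equation}\label{eq:param}
\eta=\frac\eps3,\quad
d=\Big\lceil\frac{Kn}{\eta r}\Big\rceil,\quad
\tau=e^{-64K/\eta^2},\quad
s=\Big\lceil\frac{64}{\tau^3}\Big\rceil,\quad
\rho=\Big\lceil\frac{2s^29^sK}{\eta^2}\Big\rceil,\quad
F=\rho^{2s+1}(2s+1)!\,.
\end{equation}

\begin{algorithm}[tbh]
\caption{Community factorization of $S$}\label{alg}
\begin{algorithmic}[1]
\STATE Erase the rows and columns of $S$ with more than $d$ nonzero entries,
obtaining $S_1$.
\STATE Compute the labels \eqref{eq:labels} from $S_1$. Erase the rows and
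columns of a maximal matching of $\tau$-thin edges of $S_1$, obtaining $S_2$.
\STATE Choose a maximal family of pairwise disjoint nonempty sets $Q$ with
$\rho_Q(S_2)>\rho$. Erase all rows and columns carrying a label from one of these
sets, obtaining $S'$. Set $E_1=S'$.
\FOR{$k=1,\dots,s$}
\FOR{each set $Q$ of $k$ labels}
\IF{$E_k$ vanishes at all positions of type $Q$}
\STATE Set $T_Q=0$.
\ELSE
\STATE Find $P_Q$ of rank at most $F$, supported on $R_Q$ and equal to $S'$ at
all positions of type $Q$.
\STATE Set $T_Q=P_Q-\sum_{\emptyset\ne Q'\subsetneq Q}T_{Q'}|_{R_Q}$.
\ENDIF
\ENDFOR
\STATE Set $E_{k+1}=E_k-\sum_{|Q|=k}T_Q$.
\ENDFOR
\STATE {\bf return} the concatenation of rank factorizations of the nonzero
matrices $T_Q$.
\end{algorithmic}
\end{algorithm}

For fixed $K$ and $\eps$, the number of field operations is polynomial in $n$.
There are at most $n^2$ hubs, only the at most $2^sn$ subsets of the sets $L(a)$
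matter, and blocks of order at most $\rho+1$ can be searched exhaustively. The
matrices $P_Q$ are built in Lemma~\ref{lem:complete}.

\section{Sparse matrices having only dense rank factorizations}

\subsection{A model based on the cross product}\label{sec:model}

Let $q$ be a large prime, and set
\[
G=\FF_q^9,\qquad N=|G|=q^9,\qquad P=\{(x,\,x\cdot x):x\in\FF_q^8\}\subset G .
\]
Choose vectors $\theta_g\in\RR^3$, $g\in P$, whose $3|P|$ coordinates are
algebraically independent over $\mathbb Q$. Define a $3N\times3N$ matrix $B$,
acting on functions $x:G\to\RR^3$, by
\[
(Bx)(z)=\sum_{g\in P}\theta_g\times x(z-g).
\]
The Fourier transform on $G$ turns $B$ into $N$ diagonal blocks, each a nonzero
skew-symmetric $3\times3$ matrix. Hence $\rank(B)=2N$. Our example is
$S=ABA\trans$ for a sparse $n\times3N$ matrix $A$ chosen in
Lemma~\ref{lem:spread}.

The model is suggested by a classical fact: the generic skew-symmetric $3\times3$
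matrix has rank two but no factorization of width two over the polynomial ring
(see \cite{DS,FR}). In our argument, sparse factors take the place of polynomial
ones.

\subsection{Result}

\begin{theorem}\label{th:dense}
Let $q$ be a sufficiently large prime, $r=2q^9$ and $n\ge150r$. There is a matrix
$S\in\RR^{n\times n}$ of rank $r$ with $\|S\|_0\le r^{-1/10}n^2$ such that
\begin{enumerate}
\item every real factorization $S=UV\trans$ of width $r$ satisfies
$\|U\|_0+\|V\|_0\ge nr/5$;
\item some factorization of width $3r/2$ has at most $r^{9/10}$ nonzero entries
in each row of each factor.
\end{enumerate}
\end{theorem}

Thus the density of $S$ and the ratio $r/n$ can both tend to zero while at least
a tenth of the entries of every rank factorization remain nonzero. Increasing the
width by one half makes both factors sparse.

\section{Discussion}

With exactly $r$ columns, the question of \cite{RSV} has a negative answer. With
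$O(r)$ columns and a small exceptional set, it has a positive answer at density
$O(1/r)$, where overlapping communities account for all sparse low-rank matrices.
The two theorems concern different ranges of density, and the following questions
remain open.
\begin{enumerate}
\item {\it Dependence on $K$.} For fixed $\eps$, the bound of
Theorem~\ref{th:main} is informative only when $K$ is below a small multiple of
$\log\log r$. Can $C$ be polynomial in $K/\eps$?
\item {\it Smallest width.} Theorem~\ref{th:dense} does not allow erasures and
does not cover bounded $K$. Can the width in Theorem~\ref{th:main} be reduced to
$r$, or to an absolute constant times $r$?
\end{enumerate}

\appendix

\section{Preliminary Tools}

We use Shearer's theorem \cite{Shearer} in the following form: a triangle-free
graph on $v$ vertices with average degree at most $D$, where $D\ge4$, has an
independent set of size at least $v(\ln D-1)/D$. In the first lemma, the
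reduction to triangle-free graphs by sampling goes back to \cite{AKS}, and a link
between triangles and rank appears in \cite{CPR}.

\begin{lemma}[Thin edges]\label{lem:thin}
Let $M$ have rank at most $r$ and at most $d$ nonzero entries in each row and
column. Every matching of $\tau$-thin edges has size at most $32rd/\ln(1/\tau)$.
\end{lemma}

\begin{proof}
Let $(a_i,b_i)_{1\le i\le m}$ be such a matching, with $m\ge1$. An edge $(a,b)$
lies in $N(b)\times N(a)$, so $\tau d^2>1$. Form a graph on $\{1,\dots,m\}$ by
joining $i<j$ when $M_{a_ib_j}\ne0$. It has at most $md$ edges. A triangle
$i<j<k$ gives the edge $(a_i,b_k)$ of $N(b_j)\times N(a_j)$, so there are at most
$m\tau d^2$ triangles. An independent set indexes a triangular submatrix of $M$
with nonzero diagonal, and so has size at most $r$.

Keep each vertex independently with probability $p=1/(2d\sqrt\tau)<1$. Let
$v,e,t$ count the remaining vertices, edges and triangles. Then
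\[
\mathbb E\Big[v-t-\frac{\sqrt\tau}2e\Big]
\ge pm-p^3m\tau d^2-\frac{\sqrt\tau}2p^2md=\frac{pm}2 .
\]
Take an outcome with at least this value and remove one vertex from each
triangle. The resulting triangle-free graph has at least
$pm/2+\sqrt\tau e/2$ vertices and at most $e$ edges. Its average degree is
therefore at most $D=4/\sqrt\tau$. Since $\ln D-1\ge\frac12\ln(1/\tau)$,
Shearer's theorem gives
\[
r\ge\frac{pm}2\cdot\frac{\sqrt\tau}4\cdot\frac{\ln(1/\tau)}2
=\frac{m\ln(1/\tau)}{32d}.\qedhere
\]
\end{proof}

\begin{lemma}[Covering by labels]\label{lem:cover}
In the setting of Section~\ref{sec:labels}, every row and column has at most
$64/\tau^3$ labels. Every label is carried by at most $16d/\tau^2$ rows and at
most $16d/\tau^2$ columns. Every edge that is not $\tau$-thin has nonempty type.
\end{lemma}

\begin{proof}
Hubs are edge-disjoint and have minimum degree at least $\tau d/4$, so a vertex
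lies in at most $4/\tau$ hubs. Hence, for every row $a$ and column $b$,
\begin{equation}\label{eq:load}
\sum_l|N(a)\cap Y_l|\le4d/\tau,\qquad \sum_l|N(b)\cap X_l|\le4d/\tau .
\end{equation}
This proves the first claim. As $|Y_l|\le d$, at most $d^2$ edges meet $Y_l$, and
each row carrying $l$ accounts for at least $\tau^2d/16$ of them. The same holds
for columns, which proves the second claim.

Let $(a,b)$ be an edge that is not thin. When the extraction of hubs has ended,
the removal of vertices exhausts the unused edges of $N(b)\times N(a)$. There are
therefore at most $2d\cdot\tau d/4$ unused edges in this rectangle, and at least
$\tau d^2/2$ of its edges lie in hubs. Put $x_l=|N(b)\cap X_l|$ and
$y_l=|N(a)\cap Y_l|$. By \eqref{eq:load},
\[
\frac{\tau d^2}2\le\sum_lx_ly_l
\le\max_l\min(x_l,y_l)\sum_l(x_l+y_l)
\le\frac{8d}\tau\max_l\min(x_l,y_l).
\]
Some $l$ has $x_l,y_l\ge\tau^2d/16$, that is, $l\in L(a)\cap L(b)$.
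\end{proof}

The next two lemmas hold for arbitrary label sets.

\begin{lemma}[Additivity of local ranks]\label{lem:pack}
Suppose that every row and column has at most $s$ labels. Let $\mathcal Q$ be a
family of label sets such that, for all distinct $Q,Q'\in\mathcal Q$, the matrix
$M$ vanishes at the positions of type $Q\cap Q'$. Then
\[
\sum_{Q\in\mathcal Q}\rho_Q(M)\le9^s\rank(M).
\]
\end{lemma}

\begin{proof}
Color the labels white, red or blue, uniformly and independently. Let $X_Q$ be
the set of rows whose white labels are exactly those of $Q$ and whose other
labels are red. Define the set of columns $Y_Q$ in the same way, with blue in
place of red. The sets $X_Q$ are pairwise disjoint, as are the sets $Y_Q$, and
every position of $X_Q\times Y_{Q'}$ has type $Q\cap Q'$. These sets thus define
a block-diagonal submatrix, and
\begin{equation}\label{eq:diag}
\sum_{Q\in\mathcal Q}\rank M[X_Q,Y_Q]\le\rank(M).
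\end{equation}

Fix $Q$ with $\rho_Q(M)>0$, and a square $Q$-block $I\times J$ of order
$\rho_Q(M)$ on which $M$ is nonsingular. The three sets
\[
Q,\qquad\bigcup_{a\in I}L(a)\setminus Q,\qquad\bigcup_{b\in J}L(b)\setminus Q
\]
are pairwise disjoint. We reveal their colors in this order. The set $Q$ is white
with probability $3^{-|Q|}$. Given this, each row of $I$ lies in $X_Q$ with
probability at least $3^{|Q|-s}$. Given $I'=I\cap X_Q$, choose $J'\subseteq J$
with $|J'|=|I'|$ and $M[I',J']$ nonsingular. Each column of $J'$ lies in $Y_Q$
with conditional probability at least $3^{|Q|-s}$, and
$\rank M[X_Q,Y_Q]\ge|J'\cap Y_Q|$. It follows that
\[
\mathbb E\,\rank M[X_Q,Y_Q]\ge3^{-|Q|}\,9^{|Q|-s}\rho_Q(M)\ge9^{-s}\rho_Q(M).
\]
Taking expectations in \eqref{eq:diag} finishes the proof.
\end{proof}

\begin{lemma}[Completion]\label{lem:complete}
Suppose that every row has at most $s_1$ labels and every column at most $s_2$,
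and put $t=s_1+s_2$. If $\rho\ge1$ and $\rho_\emptyset(M)\le\rho$, then some
matrix of rank at most $\rho^{t+1}(t+1)!$ agrees with $M$ at all positions of
empty type.
\end{lemma}

\begin{proof}
We use induction on $t$. If $t=0$, take $M$ itself, and if
$\rho_\emptyset(M)=0$, take the zero matrix. Otherwise choose a square
$\emptyset$-block $I\times J$ of order $\rho_\emptyset(M)$ on which $M$ is
nonsingular. Call a row \emph{regular} if it shares no label with any column of
$J$. Call a column regular if it shares no label with any row of $I$.

On the rectangle of regular rows and regular columns, use the matrix
\begin{equation}\label{eq:cur}
(a,b)\longmapsto M[a,J]\,M[I,J]^{-1}M[I,b],
\end{equation}
which has rank at most $\rho$. It equals $M_{ab}$ when $a\in I$ or $b\in J$. If
$a\notin I$, $b\notin J$ and $(a,b)$ has empty type, then
$(I\cup\{a\})\times(J\cup\{b\})$ is an $\emptyset$-block. The matrix $M$ is
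singular on this block, so its Schur complement vanishes and \eqref{eq:cur} again
equals $M_{ab}$.

The irregular rows can be partitioned into at most $\rho s_2$ classes such that
the rows of each class have a common label $l$. Consider one class together with
all the columns. The columns carrying $l$ contain no position of empty type, and
we fill them with zeros. On the other columns, removing $l$ from the label sets
of the rows changes no type. The induction hypothesis gives a completion of rank
at most $\rho^t\,t!$ there.

In the same way, the rectangle of regular rows and irregular columns splits into
at most $\rho s_1$ pieces, each with a completion of rank at most $\rho^t\,t!$.
All these rectangles are disjoint, and the assembled matrix has rank at most
$\rho+\rho t\cdot\rho^t\,t!\le\rho^{t+1}(t+1)!$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}

We follow Algorithm~\ref{alg}. Since $Kn/(\eta r)\ge1$, the parameters
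\eqref{eq:param} satisfy $rd\le2Kn/\eta$.

\paragraph{The erasures.}
Line 1 erases at most $\|S\|_0/d\le\eta n$ rows, and the same bound holds for
columns. By Lemma~\ref{lem:thin}, the matching of line 2 has size at most
$32rd/\ln(1/\tau)\le\eta n$. It is maximal, so every thin edge of $S_1$ is
erased. By Lemma~\ref{lem:cover}, the matrix $S_2$ vanishes at all positions of
empty type. Moreover every row and column has at most $s$ labels, and every label
is carried by at most $sd$ rows and $sd$ columns.

Lemma~\ref{lem:pack} applies to $S_2$ and the disjoint family of line 3. This
family therefore has at most $9^sr/\rho$ members, each of size at most $s$. The
number of rows erased in line 3 is at most
\[
\frac{9^sr}\rho\cdot s\cdot sd\le\frac{2s^29^sKn}{\eta\rho}\le\eta n,
\]
and likewise for columns. In total, at most $\eps n$ rows and $\eps n$ columns
are erased.

If $Q\neq\emptyset$ and $\rho_Q(S_2)>\rho$, then $Q$ meets a member of the
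maximal family, so $S'$ vanishes on $R_Q$. Consequently $\rho_Q(S')\le\rho$ for
every nonempty $Q$. Apply Lemma~\ref{lem:complete} to the submatrix of $S'$ on
$R_Q$, with the labels of $Q$ removed and $t=2s$. This shows that the matrices
$P_Q$ required by the algorithm exist.

\paragraph{Exactness.}
We claim that $E_k$ vanishes at all positions whose type has fewer than $k$
elements. This is true for $k=1$. Assume it for some $k$. Every $T_Q$ is
supported on positions whose type contains $Q$, so the matrices $T_Q$ with
$|Q|=k$ do not affect positions of smaller type. At a position of type $Q$ with
$|Q|=k$, only $T_Q$ is subtracted from $E_k$. Either $E_k$ and $T_Q$ both vanish
there, or at this position
\[
E_k=S'-\sum_{\emptyset\ne Q'\subsetneq Q}T_{Q'}
=P_Q-\sum_{\emptyset\ne Q'\subsetneq Q}T_{Q'}=T_Q .
\]
The claim follows for $k+1$. Thus $E_{s+1}=0$ and $S'=\sum_QT_Q$.

\paragraph{Sparsity.}
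If $|Q|=k$, then $\rank(T_Q)\le2^{k^2}F$. This follows by induction from
\[
F+(2^k-2)\,2^{(k-1)^2}F\le2^{k^2}F .
\]
Put $F'=2^{s^2}F$. The factors in a rank factorization of $T_Q$ are supported on
the rows and columns of $R_Q$. A row $a$ meets $R_Q$ only if $Q\subseteq L(a)$,
and similarly for columns. Hence every row of $U$ and $V$ has at most $2^sF'$
nonzero entries. Every column of $U$ and $V$ has at most $sd\le(2sK/\eta)\,n/r$.

\paragraph{Width.}
Let $w_k=\sum_{|Q|=k}\rank(T_Q)$. Two distinct sets of size $k$ have fewer than
$k$ common elements, so Lemma~\ref{lem:pack} applies to $E_k$ and the family of
all sets of $k$ labels. If $|Q|=k$ and $T_Q\ne0$, then $\rho_Q(E_k)\ge1$. There
are thus at most $9^s\rank(E_k)$ such sets, and
\[
w_k\le9^sF'\rank(E_k)\le9^sF'\,(r+w_1+\dots+w_{k-1}).
\]
The width $w_1+\dots+w_s$ is therefore at most $(1+9^sF')^s\,r$.

Finally, $K/\eta^2\le s$, so $\ln\rho=O(s)$ and $\ln F'=O(s^2)$. The three
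constants $2^sF'$, $2sK/\eta$ and $(1+9^sF')^s$ are all at most $\exp(O(s^3))$.
Since $\ln s=O(K/\eps^2)$, the theorem follows.\qed

\paragraph{Proof of Corollary~\ref{cor:graph}.}
For an integer matrix $M$, let $\sigma(M)$ be the least number of matrices
$\pm\mathbf 1_X\mathbf 1_Y\trans$ whose sum is $M$. This quantity is subadditive,
is at least the rank, and does not increase under restriction to a rectangle.

Suppose that $M$ is a $0/1$ matrix in Lemma~\ref{lem:complete}. Then the matrix
\eqref{eq:cur}, which also covers the case $t=0$, has at most $2^\rho$ distinct
rows. Replacing its entries outside $\{0,1\}$ by zero changes no position of
empty type, and gives a matrix with $\sigma\le2^\rho$. The same induction then
yields a completion with $\sigma\le2^\rho\rho^t(t+1)!$.

Now repeat the last two paragraphs with $F=2^\rho\rho^{2s}(2s+1)!$ and with
$\sigma(T_Q)$ in place of $\rank(T_Q)$, writing each $T_Q$ as a signed sum of
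rectangles contained in $R_Q$. This gives a $(C,r)$-factorization with entries in
$\{0,\pm1\}$. For this factorization,
\[
2\|S'\|_*\le\|U\|_F^2+\|V\|_F^2=\|U\|_1+\|V\|_1\le2Cn .
\]
In the regular case $\|S'\|_1\le\Delta n$, so both upper bounds follow.

A regular bipartite graph of positive degree has a perfect matching. As
$\eps\le1/4$, at least $n/2$ of its edges survive in $S'$. Taking the inner
product with its permutation matrix gives $\|S'\|_*\ge n/2$. We also have
$\|S'\|_1\ge(1-2\eps)\Delta n\ge\Delta n/2$. Lastly, in any factorization of
$S'$, a surviving edge $(a,b)$ forces the rows $U_a$ and $V_b$ to satisfy
$\|U_a\|_1\|V_b\|_1\ge1$, and hence $\|U_a\|_1+\|V_b\|_1\ge2$. Summing over the
matching gives $\|U\|_1+\|V\|_1\ge n$.\qed

\section{Proof of Theorem~\ref{th:dense}}

We keep the notation of Section~\ref{sec:model} and take $q$ large. In this
appendix,
\[
d=|P|=q^8,\qquad \ell=\lceil\ln N\rceil,\qquad k=2\ell+2,\qquad
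\beta=\frac1{32k},\qquad \delta=\frac{\beta^2}3 .
\]
Distinct translates of $P$ satisfy
\begin{equation}\label{eq:codeg}
|(h+P)\cap(h'+P)|\le d/q .
\end{equation}
Indeed, their intersection is either empty or parametrized by the solutions of a
nontrivial affine equation in $\FF_q^8$.

We use the following fact twice.
\begin{quote}
$(\ast)$ Suppose that algebraically independent numbers $z_1,\dots,z_m$ satisfy a
linear system of rank $h$. If the coefficients and right-hand sides lie in a
field generated over $\mathbb Q$ by $t$ numbers, then $h\le t$.
\end{quote}
To see this, solve for $h$ of the unknowns. All the $z_i$ then lie in a field
generated by $t+m-h$ numbers, and this field has transcendence degree at least
$m$.

The first lemma identifies the sparse vectors in the range of $B$. Its proof
chooses special coefficients adapted to each support, a device also used for
generic codes in \cite{PK}.

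\begin{lemma}[Sparse vectors in the range]\label{lem:range}
If $u$ is in the range of $B$ and $\|u\|_0\le\delta N$, then $u=Bx$ for some $x$
supported on at most $q$ points of $G$. The same holds for $B\trans$.
\end{lemma}

\begin{proof}
The matrix $B\trans$ has the same form as $B$, with the coefficient $-\theta_g$
attached to $-g$. Since $-P$ also satisfies \eqref{eq:codeg}, it suffices to
treat $B$. Define
\[
(H_\theta v)(z)=\sum_{g\in P}\langle\theta_g,v(z-g)\rangle .
\]
Antisymmetry of the triple product gives $H_\theta B=0$, so $H_\theta u=0$.

\emph{Enlarging the support.} Let $T_0=\supp u\subseteq G$ and
$J=\{h:|(h+P)\cap T_0|\ge\beta d\}$. If $J$ contained $j=\lceil\beta q\rceil$
points, then \eqref{eq:codeg} would give
\[
|T_0|\ge j\beta d-\binom j2\frac dq\ge\frac{j\beta d}2\ge\frac{\beta^2N}2>\delta N .
\]
Hence $|J|<\beta q$. Put $T=T_0\cup(J+P)$. By \eqref{eq:codeg} again,
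\begin{equation}\label{eq:light}
|(h+P)\cap T|\le2\beta d\qquad\text{for all }h\notin J .
\end{equation}

Let $Z_\theta$ be the space of functions $v$ supported on $T$ with
$H_\theta v=0$. It contains $u$, and it contains $Bx$ for every $x$ supported on
$J$. The latter vectors form a space of dimension $3|J|$. Indeed, for $h\in J$,
at least $(1-\beta)d\ge2$ points of $h+P$ lie in no other translate $h'+P$ with
$h'\in J$. If $Bx=0$, then $x(h)$ is parallel to two different vectors
$\theta_g$, and so is zero.

It is therefore enough to prove that $\dim Z_\theta\le3|J|$. With $T$ fixed, the
system defining $Z_\theta$ has its largest rank at algebraically independent
$\theta$. So it suffices to find one real $\theta'$ with
$\dim Z_{\theta'}\le3|J|$.

\emph{Choosing a few shifts.} Draw $g_1,\dots,g_k$ uniformly and independently
from $P$. We show that the following two properties hold together with positive
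probability.
\begin{enumerate}
\item[(a)] The sums $h+g_i+g_j$, for $h\in J\cup\{0\}$ and $i\le j$, are pairwise
distinct.
\item[(b)] For every $t\in G\setminus(J+\{g_1,\dots,g_k\})$, at least three
indices $i$ satisfy $t+g_i-g_j\notin T$ for all $j\ne i$.
\end{enumerate}
Two sums in (a) with the same pair $(i,j)$ and different $h$ are never equal. If
the pairs differ, then some $g_i$ has coefficient $\pm1$ or $\pm2$ in the
difference, so the sums are equal with probability at most $1/d$. Thus (a) fails
with probability at most $q^2k^4/d=o(1)$.

Suppose that (b) fails at $t$. Then $t-g_j\notin J$ for all $j$. Also, for at
least $k-2=2\ell$ indices $i$ we can choose one arc $i\to j$ with $j\neq i$ and
$t+g_i-g_j\in T$. The cycles formed by these arcs are disjoint and have length at
least two. Removing one arc from each cycle leaves an acyclic set of at least
$\ell$ arcs with distinct tails, and we keep exactly $\ell$ of them.

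There are at most $2^kk^\ell$ such sets of arcs. Fix one, and reveal the $g_i$ in
an order in which the head of each arc precedes its tail. For an arc $i\to j$,
the event that $t-g_j\notin J$ and $(t-g_j)+g_i\in T$ has probability at most
$2\beta$ given the variables revealed before $g_i$, by \eqref{eq:light}. Summing
over $t$, we find that (b) fails with probability at most
\[
N\,2^k(2\beta k)^\ell=N\,4^{1-\ell}=o(1).
\]

\emph{The special system.} Fix shifts satisfying (a) and (b). They are distinct
by (a). Put $\theta'_{g_i}=\phi_i=(1,i,i^2)$, and $\theta'_g=0$ for the other
$g\in P$. Any three of the $\phi_i$ are linearly independent. Let
$v\in Z_{\theta'}$.

For $t$ and $i$ as in (b), the equation at $t+g_i$ reads
$\langle\phi_i,v(t)\rangle=0$. There are three such indices, so $v(t)=0$. Hence
$v$ is supported on $J+\{g_1,\dots,g_k\}$. By (a), the equation at $h+g_i+g_j$
now gives
\[
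\langle\phi_i,v(h+g_j)\rangle+\langle\phi_j,v(h+g_i)\rangle=0
\qquad(h\in J,\ 1\le i,j\le k).
\]
For each $h\in J$, the matrix $(\langle\phi_i,v(h+g_j)\rangle)_{i,j\le3}$ is thus
skew-symmetric. Its three free entries determine $v(h+g_j)$ for $j\le3$, and then
for all $j$ by the same equations. Therefore $\dim Z_{\theta'}\le3|J|$.
\end{proof}

\begin{lemma}[Terms with two sparse factors]\label{lem:terms}
If $B=\sum_{l=1}^{2N}u_lv_l\trans$, then fewer than $1.55N$ indices $l$ satisfy
both $\|u_l\|_0\le\delta N$ and $\|v_l\|_0\le\delta N$.
\end{lemma}

\begin{proof}
Suppose that the indices $1,\dots,m$ satisfy both bounds, with $m\ge1.55N$. Since
$\rank(B)=2N$, the vectors $u_l$ form a basis of the range of $B$, and the
vectors $v_l$ form a basis of the range of $B\trans$. For $l\le m$,
Lemma~\ref{lem:range} gives $u_l=Bx_l$ and $v_l=B\trans y_l$, where $x_l$ and
$y_l$ are each supported on at most $q$ points. Comparing coefficients in
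$u_{l'}=Bx_{l'}=\sum_lu_l\,(v_l\trans x_{l'})$, we obtain
\begin{equation}\label{eq:dual}
y_l\trans Bx_{l'}=\mathbf 1_{l=l'}\qquad(l,l'\le m).
\end{equation}
In particular, the $3N\times m$ matrices $X=(x_l)$ and $Y=(y_l)$ have rank $m$.
We regard \eqref{eq:dual} as a linear system in $\theta$. Each of its equations
involves at most $q^2$ of the vectors $\theta_g$.

Let $e_1,e_2,e_3$ be the standard basis of $\RR^3$. Write
$B=\sum_{g\in P}\sum_{i=1}^3\theta_{g,i}B_{g,i}$, where
$(B_{g,i}x)(z)=e_i\times x(z-g)$. For every $g$,
\[
\sum_iB_{g,i}\trans B_{g,i}=\sum_iB_{g,i}B_{g,i}\trans=2I .
\]
Fix $g$. Let $\Pi$ be the orthogonal projection onto the range of $X$, and $\Pi'$
the orthogonal projection onto the sum $W$ of the ranges of the three matrices
$B_{g,i}X$. By a standard argument for doubly stochastic operators
\cite{Gurvits},
\[
2m=\sum_i\|B_{g,i}\Pi\|_F^2=\sum_i\|\Pi'B_{g,i}\Pi\|_F^2
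\le\sum_i\|\Pi'B_{g,i}\|_F^2=2\dim W .
\]
The kernel of $Y\trans$ has dimension $3N-m$, so
\[
\sum_i\rank(Y\trans B_{g,i}X)\ge\dim(Y\trans W)\ge2m-3N\ge N/10 .
\]
One of these three matrices has at least $N/30$ nonzero entries lying in distinct
rows and distinct columns. The vector $\theta_g$ occurs in each of the
corresponding equations \eqref{eq:dual}.

Choose two independent subsets $R,R'\subseteq\{1,\dots,m\}$, each containing
every index independently with probability $10/\sqrt N$. Keep only the equations
with $(l,l')\in R\times R'$. A given $\theta_g$ occurs in none of them with
probability at most $(1-100/N)^{N/30}\le e^{-3}$. Also
$\mathbb E(|R|+|R'|)\le40\sqrt N$. Since $2e^{-3}+0.4<1$, Markov's inequality
gives an outcome in which at least $d/2$ of the vectors $\theta_g$ occur and
$|R|+|R'|\le100\sqrt N$.

A basis of the retained linear forms must involve every variable that occurs. The
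retained system therefore has rank at least $d/(2q^2)=q^6/2$. Its coefficients
lie in the field generated by the entries of $y_l$, $l\in R$, and $x_{l'}$,
$l'\in R'$. At most $3q\cdot100\sqrt N=300q^{11/2}$ of these entries are nonzero.
For large $q$, this contradicts $(\ast)$.
\end{proof}

The last lemma removes the logarithmic factor contained in $\delta$.

\begin{lemma}[Spreading]\label{lem:spread}
Let $n\ge300N$ and $w=\lceil600/\delta\rceil$. There is a real $n\times3N$ matrix
$A$ of rank $3N$, with at most $w$ nonzero entries per row, such that
$\|ABA\trans\|_0\le4w^2n^2/q$, and such that $\|Au\|_0\ge0.97n$ whenever
$\|u\|_0\ge\delta N$.
\end{lemma}

\begin{proof}
The first $3N\le n/100$ rows of $A$ form the identity matrix. For each other row,
draw $w$ positions uniformly and independently, and take the set of these
positions as its support. Fill all these supports with algebraically independent
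numbers.

Every row and column of $B$ has $2d$ nonzero entries, a fraction at most $1/q$.
Counting the diagonal separately, we get
$\mathbb E\|ABA\trans\|_0\le n+w^2n^2/q\le2w^2n^2/q$. So the bound on
$\|ABA\trans\|_0$ holds with probability at least $1/2$. The probability that
some set of at least $\delta N$ positions is disjoint from the supports of at
least $n/100$ random rows is at most
\[
2^{3N}\,2^n(1-\delta/3)^{wn/100}\le4^ne^{-2n}<1/2 .
\]
Fix supports for which the first event holds and the second does not.

Let $\|u\|_0\ge\delta N$. At least $0.98n$ of the random rows meet the support of
$u$. Each such row on which $Au$ vanishes gives a nontrivial linear equation in
the entries of that row, with coefficients among the $3N$ entries of $u$. These
equations involve disjoint sets of variables, so by $(\ast)$ there are at most
$3N\le n/100$ of them. Hence $\|Au\|_0\ge0.97n$.
\end{proof}

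We can now prove the theorem. Set $S=ABA\trans$. Since $A$ is injective,
$\rank(S)=2N=r$. As $w=O(\log^2q)$, we have $4w^2/q\le r^{-1/10}$ for large $q$,
which gives the bound on $\|S\|_0$.

Let $S=UV\trans$ have width $r$. The columns of $U$ and $V$ lie in the ranges of
$S$ and $S\trans$ respectively, and hence in the range of $A$. Write $U=AU_0$ and
$V=AV_0$. Injectivity of $A$ gives $B=U_0V_0\trans$. By Lemma~\ref{lem:terms},
for at least $0.45N$ indices the corresponding column of $U_0$ or of $V_0$ has
more than $\delta N$ nonzero entries. Lemma~\ref{lem:spread} then yields
\[
\|U\|_0+\|V\|_0\ge0.45N\cdot0.97n\ge nr/5 .
\]
Finally, the factorization $S=(AB)A\trans$ has width $3N=3r/2$. Each row of its
two factors has at most $2dw=rw/q\le r^{9/10}$ nonzero entries.\qed

\end{document}
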